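# Optimal Stencil Sizes for Smoothed Derivative Estimation using Nonlocal Difference Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-based derivative estimators turn regression data into noisy derivatives and pass these to an ordinary smoother. On a regular grid, a fixed number of neighbors per noisy derivative is enough. We determine how many neighbors $k$ are needed in uniform random design for a local polynomial smoother, with about $N$ points in its window, to reach the same integrated variance in the interior. We assume $\log n\ll k\ll N\ll n$, a smooth compactly supported kernel, and noisy derivatives whose average variance has the smallest possible order. For a derivative of order $q$ in dimension $d$, weights that depend only on nearby design points need $k\gg N^{2q/(2q+d)}$. Weights that depend on the whole design need polynomially fewer neighbors. For formulas exact on polynomials of degree $P$ we find the exact exponent, by a lower bound over all weights and an explicit construction. For a first derivative on the line, the exponent drops from $2/3$ to $1/3$ when $P=1$, and to $1/2$ for weighted symmetric difference quotients. When $d\ge 2P$ it is zero, and every $k\gg\log n$ suffices.

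**Keywords:** derivative estimation, difference quotients, random design, optimal matching

## 1. Introduction

We begin with earlier work and the question it leaves open. We then define the class of estimators, recall local polynomial regression, and isolate the quantity that separates equispaced from random design.

### 1.1. Previous work and current state-of-the-art

Derivatives of a regression function can be estimated directly at the optimal rate (Stone, 1982), for instance by local polynomial regression (Fan and Gijbels, 1996). Difference-based methods take two steps instead. They compute a noisy derivative at every design point, and then treat these values as a new data set for a standard smoother. For equispaced design the approach goes back to Müller et al. (1987). Variance-reducing weights were developed by Charnigo et al. (2011), De Brabanter et al. (2013), Wang and Lin (2015) and Dai et al. (2016).

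Liu and De Brabanter (2018, 2020) carried the approach over to random design. With the data sorted by a uniform covariate, their noisy first derivative is

$$\hat Y_i=\sum_{j=1}^k w_{i,j}\,\frac{Y_{i+j}-Y_{i-j}}{U_{(i+j)}-U_{(i-j)}},\qquad \sum_{j=1}^k w_{i,j}=1. \tag{1}$$

They take $w_{i,j}\propto (U_{(i+j)}-U_{(i-j)})^2$, which minimizes the variance of each $\hat Y_i$.

The variance that matters, however, is the one left after smoothing. On a grid, an observation enters neighboring quotients with opposite signs, and the smoother cancels these contributions even when $k=1$. Random spacings spoil the cancellation. We therefore ask: *with the best possible weights, how large must $k$ be for smoothing to work as well as it does on a grid?*

To our knowledge this question has not been studied. The closest result is Theorem 2 of Liu and De Brabanter (2020), which treats one choice of weights and assumes that the errors of the noisy derivatives are short range dependent. We make no such assumption and optimize over the weights.

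We work with a uniform design, at interior points, and with a stencil that has many more than $\log n$ points but is narrower than the bandwidth $h$. We also require the noisy derivatives to have average variance of the smallest possible order. The answer then depends on what the weights may use:

- If the weights in (1) use only the design points in or near their own stencil, as the existing weights do, then $k\gg(nh)^{2/3}$ is necessary.
- If they may use the whole design, then $k\gg(nh)^{1/2}$ is necessary and sufficient. Each $\hat Y_i$ still involves only $2k$ responses.
- If (1) is replaced by an arbitrary formula that is exact on linear functions, then $k\gg(nh)^{1/3}$ is necessary and sufficient.

We find the corresponding exponent for every derivative order, degree of exactness and dimension.

The lower bounds concern the two-step method, in which the smoother treats all noisy derivatives alike. They do not limit direct estimators. Nor do they cover smoothers that weight points by their spacings, as the Gasser–Müller estimator does (see Chu and Marron, 1991).

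Our proofs borrow from two other areas. In numerical analysis, cancellation between neighboring formulas is called conservation or summation by parts. It has been enforced on point clouds by solving global problems (Chiu et al., 2012; Trask et al., 2019; Hicken et al., 2024). There the volumes attached to the points can be chosen, whereas our smoother forces them to be equal. This links the problem to optimal matching (Ajtai et al., 1984). From that literature we take two devices: integrating the centered empirical measure in Fourier space (Ambrosio et al., 2019; Bobkov and Ledoux, 2021), and testing against bumps with data-dependent signs.

Section 2 treats the estimator (1). Section 3 treats general derivatives and dimensions, and Section 4 concludes. Proofs are in the appendices.

### 1.2. Difference schemes

Let $\mathbb U=(U_1,\dots,U_n)$ be i.i.d. uniform on $[0,1]^d$ and

$$Y_i=r(U_i)+e_i,$$

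where the errors are i.i.d., independent of $\mathbb U$, with mean zero and variance $\sigma_e^2\in(0,\infty)$. We estimate $\partial^\beta r$ for a multi-index $\beta$ of order $|\beta|=q\ge1$, on a closed cube $J\subset(0,1)^d$.

Write $\|\cdot\|$ for the maximum norm, and $J_t$ for the cube concentric with $J$ whose half-side is increased by $t$. Fix $\delta>0$ so small that $J_{-\delta}$ has interior and $J_{3\delta}\subset(0,1)^d$. Noisy derivatives are needed only for $i\in I=\{i:U_i\in J_{2\delta}\}$.

**Definition 1** Let $\hat Y_i=\sum_j a_{ij}Y_j$, $i\in I$, where the $a_{ij}$ are functions of $\mathbb U$. This is a *scheme of radius $\rho$ and degree $P\ge q$* if, with probability tending to one, $a_{ij}=0$ whenever $\|U_i-U_j\|>\rho$, and

$$\sum_j a_{ij}\,g(U_j)=\partial^\beta g(U_i)$$

for all $i\in I$ and all polynomials $g$ of degree at most $P$. Its *stencil size* is $k=n\rho^d$. The scheme is *stable* if

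$$\Lambda_n^2=\frac{k\rho^{2q}}{n}\sum_{i\in I}\sum_j a_{ij}^2=O_p(1).$$

It is *local* if, with probability tending to one, $a_{ij}$ equals a fixed function (depending on $n$) of $U_i$, $U_j$ and the set of design points within distance $\rho$ of $U_i$.

Stability says that the average variance of the $\hat Y_i$ is of order $k^{-1}\rho^{-2q}$. No scheme has a smaller order, by exactness for $g(x)=(x-U_i)^\beta$ and the Cauchy–Schwarz inequality.

When $k/\log n\to\infty$, the estimator (1) is a scheme of degree one and radius $2k/n$. The factor two between the two meanings of $k$ is immaterial. With the weights of Liu and De Brabanter (2020), it is stable and local.

### 1.3. Local polynomial regression

We smooth the pairs $(U_i,\hat Y_i)$ by local polynomial regression of degree $p\ge0$ with kernel $K$ and bandwidth $h$. Let $N=nh^d$, and let $\mathbf z(t)$ be the vector of monomials of degree at most $p$, starting with $1$. The estimator is

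$$\hat r^{(\beta)}(u)=\frac1N\sum_{i\in I} K_u\Big(\frac{U_i-u}{h}\Big)\hat Y_i,\qquad K_u(t)=\boldsymbol\epsilon_1^T\mathbf S_n(u)^{-1}\mathbf z(t)K(t),$$

where $\mathbf S_n(u)=N^{-1}\sum_i(\mathbf z\mathbf z^TK)((U_i-u)/h)$ and $\boldsymbol\epsilon_1=(1,0,\dots,0)^T$. Replacing $\mathbf S_n(u)$ by $\int\mathbf z\mathbf z^TK$ gives the equivalent kernel $K^*$, which integrates to one. We use two assumptions.

- Assumption 1. $h\to0$, $\rho/h\to0$ and $k/\log n\to\infty$.
- Assumption 2. $K$ is a symmetric probability density of class $C^{q+1}$ supported in $[-1,1]^d$.

### 1.4. Equispaced design vs. random design

Our criterion is the variance ratio

$$\mathcal R_n=\int_J\mathbf{Var}\big[\hat r^{(\beta)}(u)\mid\mathbb U\big]\,du\Big/\frac{\sigma_e^2\,|J|\int(\partial^\beta K^*)^2}{nh^{d+2q}}. \tag{2}$$

The denominator is the asymptotic integrated variance on a regular grid. We call a scheme *efficient* if $\mathcal R_n\to1$ in probability.

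Accuracy is a property of the rows of $(a_{ij})$, but $\mathcal R_n$ is governed by the columns. For $|\gamma|\le q$ define

$$b_j^\gamma=\frac1{\gamma!}\sum_{i\in I}(U_i-U_j)^\gamma a_{ij},\qquad b_*^\gamma=(-1)^q\,1\{\gamma=\beta\},$$

$$\mathcal D_\pm=\frac1n\sum_{j:\,U_j\in J_{\pm\delta}}\ \sum_{|\gamma|\le q}h^{2(q-|\gamma|)}\big(b_j^\gamma-b_*^\gamma\big)^2 .$$

**Proposition 1** *Under Assumptions 1–2, there are constants $c,C>0$ such that every stable scheme satisfies*

$$\{1-o_p(1)\}(1+c\,\mathcal D_-)\ \le\ \mathcal R_n\ \le\ \big\{1+C\,\mathcal D_+^{1/2}+o_p(1)\big\}^2 .$$

Proof: see Appendix A. ■

On a grid, with the same formula at every point, the columns are the reflected rows. Hence $b_j^\gamma=b_*^\gamma$, however small the stencil. In random design we must make the columns nearly correct while keeping the rows exact.

Below, $c_n$ denotes positive random variables with $1/c_n=O_p(1)$.

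## 2. First order derivative estimation

In this section $d=q=1$, the data are sorted by the covariate, and $k$ is the number of quotients in (1). The weights must sum to one but may be negative. Stability means that the average variance of the $\hat Y_i$ is $O_p(n^2/k^3)$.

### 2.1. Approach based on order statistics

For a sequence $y$, write $\nabla y_i=y_{i+1}-y_i$ and $\Delta y_i=y_{i+1}-2y_i+y_{i-1}$. Let $T_i=nU_{(i)}$, with $T_0=0$ and $T_{n+1}=n$. Put $\varepsilon_l=T_l-T_{l-1}-1$ for $1\le l\le n+1$, and $\varepsilon_l=0$ otherwise.

Fix a smooth, even probability density $\kappa$ supported in $[-1/2,1/2]$. Let $\kappa_t\propto\kappa(t/k)$, $t\in\mathbb Z$, sum to one, and set

$$\varphi_t=\frac{\kappa_{t-1}-\kappa_{t+1}}2,\qquad x_i=\sum_t\kappa_t\,\frac{\varepsilon_{i+t}+\varepsilon_{i+t+1}}2,\qquad s_i=1+x_i .$$

Thus $s_i$ is a local mean spacing. Next we sum its fluctuations twice, over a range $M=\lceil k^{4/3}\rceil$ that is much longer than the stencil. With $*$ denoting convolution, let

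$$\lambda_t=\frac{(M-|t|)_+}{M^2},\qquad \Psi_t=-\sum_{l>|t|}(l-|t|)\lambda_l,\qquad G=\Psi*x,\qquad F=\nabla G,$$

$$\eta_i=G_i-F_iF_{i-1},\qquad A_i=\frac1{s_i}-\eta_i\Delta s_i,\qquad B_i=s_i\eta_i .$$

The proposed weights are

$$w_{i,j}=(A_i\varphi_j+B_i\Delta\varphi_j)(T_{i+j}-T_{i-j}),\qquad j=1,\dots,k. \tag{3}$$

They do not depend on the bandwidth or the kernel of the smoother. The term containing $B_i$ is a multiple of a third difference, chosen to repair the column sums.

### 2.2. Asymptotic properties of the smoothed estimator

**Theorem 1** *Let $d=q=1$, and let Assumptions 1–2 hold with $\rho=2k/n$.*

*(a) For all stable weights in (1),*

$$\mathcal R_n\ge\{1-o_p(1)\}\big\{1+c_n(nh)^2/k^4\big\}.$$

*(b) The weights (3) sum to one, are stable, and give*

$$\mathcal R_n^{1/2}\le1+o_p(1)+O_p(nh/k^2).$$

*Hence efficient stable weights exist if and only if $k/\sqrt{nh}\to\infty$.*

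Proof: see Appendix B. ■

In particular, a single value of $k$ serves every smoothness level.

**Corollary 1** *Let $p$ be odd and $r\in C^{p+2}[0,1]$. Use the weights (3) with $k=\lfloor\sqrt n\rfloor$. Under Assumption 2, if $h\to0$ and $\sqrt n\,h\to\infty$, the conditional mean integrated squared error (MISE) on $J$ is*

$$h^{2p+2}\Big(\frac{\int t^{p+1}K^*(t)\,dt}{(p+1)!}\Big)^2\int_J\big(r^{(p+2)}\big)^2+\frac{\sigma_e^2|J|\int(K^{*\prime})^2}{nh^3}+o_p\Big(h^{2p+2}+\frac1{nh^3}\Big).$$

Proof: see Appendix F. ■

For $h\asymp n^{-1/(2p+5)}$ this is the optimal rate $n^{-(2p+2)/(2p+5)}$. With the same $k$ and $h$, Theorem 4 below shows that all stable local weights inflate the variance by a factor of order at least $\sqrt n\,h^2\to\infty$.

## 3. Higher order derivatives and higher dimensions

We now allow any $d$, any $q$ and any scheme of degree $P\ge q$.

### 3.1. A lower bound for all schemes

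For $0\le m\le q-1$ let $\nu_m=P+1-q+m$, and define

$$L_m=\begin{cases}\min\{1,\ \rho\,k^{1/(2\nu_m-d)}\},&2\nu_m>d,\\ 1,&2\nu_m\le d,\end{cases}\qquad \mathcal E_m=\frac{(h/L_m)^{2(q-m)}}{nL_m^d},\qquad \mathcal E=\sum_{m=0}^{q-1}\mathcal E_m .$$

**Theorem 2** *Under Assumptions 1–2, every stable scheme of degree $P$ satisfies*

$$\mathcal R_n\ge\{1-o_p(1)\}(1+c_n\mathcal E).$$

Proof: see Appendix C. ■

The scales have a simple meaning. The number of points in a cube of side $L$ has relative fluctuation $(nL^d)^{-1/2}$. On functions that vary at scale $L$, a stable scheme has relative truncation error of order at most $(\rho/L)^{\nu_0}$. When $L_0<1$, the two agree at $L=L_0$. Finer fluctuations of the design can be absorbed in the truncation error, and coarser ones cannot. The scales $L_1,\dots,L_{q-1}$ play the same role for the higher column moments.

### 3.2. A scheme that attains the bound

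Let $\psi_j(x)$ be the weight of the $j$th observation in a local polynomial fit at $x$ of degree $P$ and bandwidth $\rho/2$. For this fit we use a fixed $C^\infty$ kernel satisfying Assumption 2.

Put $L_q=\rho$ and $\nu_q=P+d$, so that $L_0\ge\dots\ge L_q$. Split $\mathbb Z^d\setminus\{0\}$ into the bands

$$\Omega_{-1}=\{0<\|\omega\|<1/L_0\},\qquad \Omega_m=\{1/L_m\le\|\omega\|<1/L_{m+1}\}\quad(0\le m\le q),$$

where $1/L_{q+1}=\infty$. Let $\Omega_{m,l}$ consist of those $\omega\in\Omega_m$ for which $l$ is the first coordinate with $|\omega_l|=\|\omega\|$. Define the real functions

$$\Xi_{m,l}(x)=\sum_{\omega\in\Omega_{m,l}}\frac{\hat\xi_\omega\,e^{2\pi\mathrm i\,\omega\cdot x}}{(-2\pi\mathrm i\,\omega_l)^{\nu_m}},\qquad \hat\xi_\omega=\frac1n\sum_{i=1}^n e^{-2\pi\mathrm i\,\omega\cdot U_i}.$$

The proposed scheme is

$$a_{ij}=\partial^\beta\psi_j(U_i)-n\sum_{m=0}^q\sum_{l=1}^d\sum_{a=0}^m\binom{\nu_m}{a}\int\Xi_{m,l}\;\partial_l^a\psi_i\;\partial_l^{\nu_m-a}\partial^\beta\psi_j\,dx. \tag{4}$$

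On the exceptional event that one of the fits is singular, set $a_{ij}=0$. The scheme does not depend on $h$, $K$ or $p$.

**Theorem 3** *Under Assumptions 1–2, (4) is a stable scheme of radius $\rho$ and degree $P$, and*

$$\mathcal R_n^{1/2}\le1+o_p(1)+O_p(\mathcal E^{1/2}).$$

Proof: see Appendix D. ■

### 3.3. Local schemes

The dependence of (3) and (4) on distant design points cannot be avoided.

**Theorem 4** *Let Assumptions 1–2 hold, and put $\mathcal E_{\rm loc}=(h/\rho)^{2q}/k$.*

*(a) Every stable local scheme satisfies $\mathcal R_n\ge\{1-o_p(1)\}(1+c\,\mathcal E_{\rm loc})$ for a constant $c>0$.*

*(b) The scheme $a_{ij}=\partial^\beta\psi_j(U_i)$ is stable, local and of degree $P$, and $\mathcal R_n^{1/2}\le1+o_p(1)+O_p(\mathcal E_{\rm loc}^{1/2})$.*

Proof: see Appendix E. ■

**Remark 1** The variance in Theorem 2 of Liu and De Brabanter (2020) has order $n/(k^3h)$. This is $\mathcal E_{\rm loc}$ times the order of the denominator of (2), so no stable local weights improve on it. For kernels satisfying Assumption 2, Proposition 1 also shows that it cannot be the whole variance when $(nh)^{2/3}\ll k\ll nh$. We do not use that result.

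### 3.4. The critical stencil size

**Corollary 2** *Let Assumptions 1–2 hold, and put*

$$\theta=\max_{1\le t\le q}\ \frac{2t}{2t+d}\Big(1-\frac{d}{2(P+1-t)}\Big)_+ .$$

*An efficient stable scheme of degree $P$ exists if and only if $k/N^\theta\to\infty$. A stable scheme of degree $P$ with $\mathcal R_n=O_p(1)$ exists if and only if $N^\theta=O(k)$.*

*For local schemes both statements hold with $\theta$ replaced by $\theta_{\rm loc}=2q/(2q+d)$, which is strictly larger.*

*Moreover, $\theta=0$ if and only if $d\ge2P$. For $d=1$,*

$$\theta=\frac P{P+2}\quad\text{if }P\le2q,\qquad \theta=\frac{2q}{2q+1}\Big(1-\frac1{2(P+1-q)}\Big)\quad\text{if }P>2q .$$

Proof: see Appendix F. ■

The table lists some of the exponents.

| $d$ | $q$ | $P=1$ | $P=2$ | $P=3$ | local |
|---|---|---|---|---|---|
| 1 | 1 | 1/3 | 1/2 | 5/9 | 2/3 |
| 1 | 2 | – | 1/2 | 3/5 | 4/5 |
| 2 | 1 | 0 | 1/4 | 1/3 | 1/2 |
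| 2 | 2 | – | 1/4 | 1/3 | 2/3 |
| 4 | 1 | 0 | 0 | 1/9 | 1/3 |

Symmetric quotients behave like schemes of degree two, because their symmetry makes them nearly exact on quadratics. For $P=1$ the critical dimension is two, as in optimal matching.

**Corollary 3** *Let $r\in C^s([0,1]^d)$ for an integer $q<s\le P+1$, and let $p\ge s-q-1$ and $h\asymp n^{-1/(2s+d)}$. Under Assumptions 1–2 and $N^\theta=O(k)$, the scheme (4) has conditional MISE $O_p(n^{-2(s-q)/(2s+d)})$ on $J$. If $k=o(N^\theta)$, no stable scheme of degree $P$ attains this rate at this bandwidth.*

Proof: see Appendix F. ■

## 4. Conclusions

In uniform random design, the number of neighbors that a stable difference scheme needs for efficient smoothing is determined by the fluctuations of the design. Weights computed within each stencil remove these fluctuations only up to the scale of the stencil. Weights computed from the whole design remove them up to a much larger scale. This lowers the required stencil size by a power of $N$, and to any $k\gg\log n$ when $d\ge2P$.

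Our results are asymptotic, and they give the order of the excess variance but not its constant. We have not treated the boundary, stencils with $O(\log n)$ points, or finite-sample performance. On the line, a known continuous design distribution reduces to the uniform case by the probability integral transform. The case of an unknown design density remains open.

## Appendix A. Proof of Proposition 1

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. Statements that rest on Definition 1 or Lemma 1 hold with probability tending to one.

**Lemma 1** *Let $t\to0$ and $nt^d/\log n\to\infty$. Then every cube of side $t$ contains at most $Cnt^d$ design points. For each compactly supported Lipschitz function $f$,*

$$\sup_{x\in J_{3\delta}}\Big|\frac1{nt^d}\sum_if\Big(\frac{U_i-x}t\Big)-\int f\Big|=o_p(1).$$

*If $d=1$, then also $\max_{i}\max_{j\le nt}|n(U_{(i+j)}-U_{(i)})-j|=o_p(nt)$.*

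*Proof.* Fix $\epsilon>0$ and partition $[0,1]^d$ into equal cubes of side about $\epsilon t$. By the Chernoff and union bounds, all counts are uniformly $1+o_p(1)$ times their means. This gives the first claim. The other two follow by approximating with these cubes and letting $\epsilon\to0$. ■

Every row and column of a scheme therefore has at most $Ck$ nonzero entries, so

$$\frac1n\sum_i\Big(\sum_j|a_{ij}|\Big)^2+\frac1n\sum_j\Big(\sum_i|a_{ij}|\Big)^2\le C\Lambda_n^2\rho^{-2q}. \tag{5}$$

Lemma 1 also shows that $K_u\to K^*$ in $C^{q+1}$, in probability, uniformly in $u\in J$.

**Reduction to column moments.** Put $t_i=(U_i-u)/h$, $V_0=|J|\int(\partial^\beta K^*)^2$, $v_j^\gamma=h^{q-|\gamma|}b_j^\gamma$ and $v_*=b_*$. By (2),

$$V_0\mathcal R_n=\frac1N\sum_j\int_J\Big(h^q\sum_iK_u(t_i)a_{ij}\Big)^2du .$$

Taylor expansion at $t_j$ gives

$$h^q\sum_iK_u(t_i)a_{ij}=\sum_{|\gamma|\le q}v_j^\gamma\,\partial^\gamma K_u(t_j)+O\Big(\frac{\rho^{q+1}}h\sum_i|a_{ij}|\Big)1\{\|t_j\|\le2\}.$$

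By (5) and the triangle inequality,

$$(V_0\mathcal R_n)^{1/2}=\Big\{\frac1n\sum_jQ_j(v_j)\Big\}^{1/2}+O(\Lambda_n\rho/h), \tag{6}$$

where $Q_j(v)=h^{-d}\int_J\{\sum_\gamma v^\gamma\partial^\gamma K_u(t_j)\}^2du$.

The quadratic forms $Q_j$ are uniformly bounded and vanish unless $U_j\in J_h$. For $U_j\in J_{-h}$ they converge uniformly to $Q(v)=\int(\sum_\gamma v^\gamma\partial^\gamma K^*)^2$. The form $Q$ is positive definite, because the Fourier transform of $K^*$ does not vanish near the origin.

**Upper bound.** We have $n^{-1}\sum_jQ_j(v_*)\to V_0$. The triangle inequality in (6) gives the claim.

**Lower bound.** Take a smooth $\zeta$, compactly supported in the interior of $J$, with $1_{J_{-\delta}}\le\zeta\le1$. Put $f_i(z)=\zeta(z)(U_i-z)^\gamma/\gamma!$. Exactness of degree $q$, Taylor's theorem and (5) give

$$\frac1n\sum_j\zeta(U_j)b_j^\gamma=\frac1n\sum_{i,j}a_{ij}f_i(U_j)=\frac1n\sum_{i\in I}\partial^\beta f_i(U_i)+O(\Lambda_n\rho).$$

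The terms $\partial^\beta f_i(U_i)$ are bounded, and they equal $\zeta(U_i)b_*^\gamma$ when $|\gamma|=q$. Since $h\to0$, it follows that $n^{-1}\sum_j\zeta(U_j)(v_j-v_*)=o_p(1)$.

Expanding $Q$ around $v_*$, the cross term is therefore negligible, and

$$\frac1n\sum_jQ_j(v_j)\ge\{1-o_p(1)\}\frac1n\sum_j\zeta(U_j)Q(v_j)\ge\{1-o_p(1)\}\Big\{Q(v_*)\int\zeta+c\,\mathcal D_--o_p(1)\Big\}.$$

Here $c$ does not depend on $\zeta$. Let $\int\zeta$ increase to $|J|$ and use (6). ■

## Appendix B. Proof of Theorem 1

**Moment bounds.** Let $(\mathsf Dy)_i=\sum_t\varphi_ty_{i+t}$. The sequence $\varphi$ is odd, and

$$\sum_t t\varphi_t=1,\qquad\sum_t t\Delta\varphi_t=0,\qquad|\varphi_t|\le Ck^{-2},\qquad|\Delta\varphi_t|\le Ck^{-4}.$$

For $k\le i\le n-k+1$ we have $s_i=(\mathsf DT)_i$. By Lemma 1, the event that all these $s_i$ exceed $1/2$ has probability tending to one.

Write $Z_i=O_*(a)$ if, on this event, every $L^m$ norm of $Z_i$ is at most $C_ma$, uniformly in $i$. By Hölder's inequality such bounds multiply.

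For deterministic coefficients $\alpha_l$,

$$\sum_l\alpha_l\varepsilon_l=O_*(\|\alpha\|_2). \tag{7}$$

Indeed, we may write $\varepsilon_l=nE_l/S-1$ for $1\le l\le n+1$, with i.i.d. standard exponentials $E_l$ and $S=\sum_lE_l$. The sum in (7) is then $(n/S)\sum\alpha_l(E_l-1)+(n/S-1)\sum\alpha_l$. The Marcinkiewicz–Zygmund inequality bounds the first term. For the second, use $n/S-1=O_*(n^{-1/2})$.

Put $\bar x=\lambda*x$. The sequence $\Psi$ is supported in $[-M,M]$ and satisfies $|\Psi|\le M$, $|\nabla\Psi|\le1$ and $\Delta\Psi=1_{\{0\}}-\lambda$. Hence

$$F_i-F_{i-1}=x_i-\bar x_i.$$

From (7) and Young's inequality,

$$\nabla^mx=O_*(k^{-1/2-m})\ \ (m=0,1,2),\qquad \bar x=O_*(k^{-2/3}),\qquad\nabla\bar x=O_*(k^{-2}),$$

$$G=O_*(k^2),\qquad F=O_*(k^{2/3}).$$

Consequently $A_i=1+O_*(k^{-1/2})$, and $B_i=G_l+O_*(k^{5/3})$ for $|i-l|\le k$.

**Part (b).** With the weights (3),

$$\hat Y_i=n\{A_i(\mathsf DY)_i+B_i(\Delta\mathsf DY)_i\},\qquad a_{il}=n(A_i\varphi_{l-i}+B_i\Delta\varphi_{l-i}).$$

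The weights sum to $A_is_i+B_i\Delta s_i=1$. They are stable because

$$\sum_la_{il}^2\le Cn^2(A_i^2k^{-3}+B_i^2k^{-7})=O_*(n^2k^{-3}).$$

Every $l$ with $U_{(l)}\in J_\delta$ satisfies $2k<l\le n-2k$, and its whole column lies in $I$. So it suffices to bound the full column sums for $l$ in this range.

The column sum is $b_l^0=-n(\mathsf D\Phi)_l$, where $\Phi=A+\Delta B$. Direct expansion gives

$$s_i\Phi_i=1+s_is_{i+1}\nabla\eta_i-s_{i-1}s_i\nabla\eta_{i-1},$$

$$\nabla\eta_i=F_i(1-x_i-x_{i+1}+\bar x_i+\bar x_{i+1}).$$

Hence $s_is_{i+1}\nabla\eta_i=F_i(1+\varrho_i)$, where

$$\varrho_i=s_is_{i+1}(\bar x_i+\bar x_{i+1})-(x_i^2+x_ix_{i+1}+x_{i+1}^2)-x_ix_{i+1}(x_i+x_{i+1}).$$

The moment bounds give $\varrho=O_*(k^{-2/3})$ and $\nabla\varrho=O_*(k^{-2})$. Therefore

$$s_i\Phi_i=1+x_i-\bar x_i+(x_i-\bar x_i)\varrho_i+F_{i-1}\nabla\varrho_{i-1}=s_i(1-\bar x_i)+O_*(k^{-7/6}).$$

Now $\mathsf D$ annihilates constants, $\mathsf D\bar x$ is an average of values of $\nabla\bar x$, and $\sum_t|\varphi_t|\le C/k$. Thus $b_l^0=O_*(nk^{-2})$.

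For the first column moment, use $T_i-T_l=i-l+O_*(k^{1/2})$ and the two moment identities for $\varphi$:

$$b_l^1=\sum_i(T_i-T_l)(A_i\varphi_{l-i}+B_i\Delta\varphi_{l-i})=-1+O_*(k^{-1/2})+k^{-3}\,O_*(k^{8/3}+k^{5/2}).$$

So $\mathcal D_+=O_p\{(nh)^2k^{-4}+k^{-2/3}\}$, and Proposition 1 applies.

**Part (a).** We use the proof in Appendix C with $d=q=1$, $P=2$ and $m=0$. In this case $\mathcal E\ge c(nh)^2/k^4$.

That proof uses exactness on quadratics only in (10). For the estimator (1), equation (10) gains the term $\tau_i\,g''(U_{(i)})/2$, where

$$\tau_i=\sum_la_{il}(U_{(l)}-U_{(i)})^2=\sum_{j=1}^kw_{i,j}\big(U_{(i+j)}+U_{(i-j)}-2U_{(i)}\big).$$

By (7), the bracket is $O_*(\sqrt j/n)$. Also $|w_{i,j}|\le2\rho|a_{i,i+j}|$. Stability and the Cauchy–Schwarz inequality give $n^{-1}\sum_{i\in I}|\tau_i|=O_p(\rho k^{-1/2})$.

Since $|g''|\le C/L$, the average of the extra term is $O_p\{(\rho/L)^{1/2}(nL)^{-1/2}\}$. This is $o_p\{(nL)^{-1/2}\}$, because $L/\rho\ge k^{1/3}$ in Appendix C. The rest of that proof is unchanged. ■

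## Appendix C. Proof of Theorem 2

If $L_m>h$, then $\mathcal E_m\le1/N\to0$, and this term is absorbed in the $o_p(1)$. So fix $m$ and consider those $n$ for which $L_m\le h$. By Proposition 1 it suffices to show that $\mathcal D_-\ge c_n\mathcal E_m$.

Write $\nu=\nu_m$. Since $L_m<1$, we have $2\nu>d$ and $(\rho/L_m)^\nu=(nL_m^d)^{-1/2}$. Put $L=\Gamma L_m$ for a constant $\Gamma\ge1$ chosen below. The constants $c$, $c_0$ and $C$ do not depend on $\Gamma$.

**A test function.** Fix a nonzero $\chi\in C_c^\infty((-1,1)^d)$. Choose at least $cL^{-d}$ disjoint cubes of half-side $L$ in $J_{-\delta}$, with centers $u_s$. Let

$$Z_s=\sum_i(\partial^\beta\chi)\Big(\frac{U_i-u_s}L\Big),\qquad g(x)=L^q\sum_s\operatorname{sign}(Z_s)\,\chi\Big(\frac{x-u_s}L\Big).$$

Then $|\partial^\gamma g|\le CL^{q-|\gamma|}$ for $|\gamma|\le P+q$.

Each $Z_s$ is a sum of i.i.d. bounded centered variables, with $\mathbf EZ_s^2\asymp nL^d$ and $\mathbf EZ_s^4\le C(nL^d)^2$. Hölder's inequality gives $\mathbf E|Z_s|\ge c(nL^d)^{1/2}$.

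Moving one design point changes $\sum_s|Z_s|$ by at most $C$. By the Efron–Stein inequality its variance is at most $Cn$. This is negligible against its squared mean, since $L\to0$. Thus, with probability tending to one,

$$\frac1n\sum_i\partial^\beta g(U_i)=\frac1n\sum_s|Z_s|\ge c_0(nL^d)^{-1/2}. \tag{8}$$

**A two-point formula.** We use a Taylor formula of Hermite–Obreshkov type (Obreshkov, 1940), which we derive here. Define the numbers $\pi_l$ by the polynomial identity

$$\pi(\mu):=\prod_{t=1}^m(P+t-\mu)=\sum_{l=0}^m\pi_l\,\mu(\mu-1)\cdots(\mu-l+1).$$

For points $y$ and $z$, let $f(t)=g(y+t(z-y))$ and $H(y,z)=\sum_{l=0}^m\pi_lf^{(l)}(1)$. Expanding each $f^{(l)}(1)$ at zero gives

$$H(y,z)=\sum_{\mu=0}^{P+m}\pi(\mu)\frac{f^{(\mu)}(0)}{\mu!}+O\big(\sup|f^{(P+m+1)}|\big).$$

The terms with $P<\mu\le P+m$ vanish, and $P+m+1=q+\nu$. So for $\|z-y\|\le\rho$,

$$H(y,z)=\sum_{|\gamma|\le P}\pi(|\gamma|)\,\partial^\gamma g(y)\frac{(z-y)^\gamma}{\gamma!}+O\{\rho^q(\rho/L)^\nu\}. \tag{9}$$

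**Summing by rows.** By (9) and exactness of degree $P$,

$$\sum_ja_{ij}H(U_i,U_j)=\pi(q)\,\partial^\beta g(U_i)+O\Big\{\rho^q(\rho/L)^\nu\sum_j|a_{ij}|\Big\}. \tag{10}$$

Here $\pi(q)\ge1$, and $(\rho/L)^\nu=\Gamma^{d/2-\nu}(nL^d)^{-1/2}$. By (5) and (8),

$$\frac1n\sum_{i,j}a_{ij}H(U_i,U_j)\ge\big(c_0-C\Lambda_n\Gamma^{d/2-\nu}\big)(nL^d)^{-1/2}. \tag{11}$$

**Summing by columns.** Since $f^{(l)}(1)=l!\sum_{|\gamma|=l}(z-y)^\gamma\partial^\gamma g(z)/\gamma!$, the left side of (11) equals

$$\sum_{l=0}^m(-1)^l\,l!\,\pi_l\sum_{|\gamma|=l}\frac1n\sum_jb_j^\gamma\,\partial^\gamma g(U_j).$$

For these $\gamma$ we have $b_*^\gamma=0$. Since $L\le\Gamma h$, the expression is at most

$$C\sum_{l\le m}(L/h)^{q-l}\mathcal D_-^{1/2}\le C\,\Gamma^m(L/h)^{q-m}\mathcal D_-^{1/2}.$$

Let $\epsilon>0$. Because $\Lambda_n=O_p(1)$ and $2\nu>d$, we can choose $\Gamma$ so that the first factor on the right of (11) exceeds $c_0/2$ with probability at least $1-\epsilon$ for large $n$. On that event, comparing the two sums gives $\mathcal D_-\ge c(\Gamma)\,\mathcal E_m$ with $c(\Gamma)>0$. ■

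## Appendix D. Proof of Theorem 3

**Preliminaries.** By Lemma 1, the moment matrices defining $\psi_j(x)$ converge uniformly on $J_{3\delta}$ to an invertible matrix. Their derivatives of order $|\tau|$ are $O(\rho^{-|\tau|})$. On this cube, therefore:

- $\psi_j$ is smooth and vanishes for $\|x-U_j\|>\rho/2$;
- $|\partial^\tau\psi_j|\le C_\tau k^{-1}\rho^{-|\tau|}$ for every $\tau$;
- $\sum_j\psi_j(x)W(U_j)=W(x)$ for every polynomial $W$ of degree at most $P$.

Moreover, $n\int\psi_j=1+o_p(1)$ uniformly over $U_j\in J_\delta$, because the equivalent kernel integrates to one.

Write $[f]_j=\rho^{-d}\int_{\|x-U_j\|\le\rho}|f|$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\frac1n\sum_{j\in I}[f]_j^2\le C\|f\|_2^2, \tag{12}$$

where $\|\cdot\|_2$ is the norm of $L^2([0,1]^d)$.

Let $\Xi_{-1}(x)=\sum_{\omega\in\Omega_{-1}}\hat\xi_\omega e^{2\pi\mathrm i\,\omega\cdot x}$. For $f\in C_c^\infty((0,1)^d)$, Fourier expansion gives

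$$\frac1n\sum_if(U_i)=\int f+\int\Xi_{-1}f+\sum_{m=0}^q\sum_{l=1}^d\int\Xi_{m,l}\,\partial_l^{\nu_m}f. \tag{13}$$

Since $\mathbf E|\hat\xi_\omega|^2=1/n$, Parseval's identity gives

$$\mathbf E\|\Xi_{m,l}\|_2^2\le\frac Cn\sum_{\omega\in\Omega_m}\|\omega\|^{-2\nu_m}\le C\rho^{2\nu_m}. \tag{14}$$

To check the last step, suppose first that $2\nu_m>d$. Then the sum is at most $CL_m^{2\nu_m-d}\le Ck\rho^{2\nu_m-d}$. If $2\nu_m\le d$, then $m<q$ and $\Omega_m\subset\{\|\omega\|<1/\rho\}$. The sum is then at most $C\rho^{2\nu_m-d}\log n$, and $\log n\le k$.

**Radius, degree and stability.** The supports of the $\psi_j$ show that (4) has radius $\rho$. Its first term is exact of degree $P$. In each correction term, $\psi_j$ is differentiated $\nu_m-a+q\ge P+1$ times, so the corrections annihilate polynomials of degree $P$. Finally,

$$|a_{ij}|\le Ck^{-1}\rho^{-q}\Big\{1+\sum_{m,l}\rho^{-\nu_m}[\Xi_{m,l}]_i\Big\},$$

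and stability follows from (12) and (14).

**Column moments.** Fix $U_j\in J_\delta$ and $|\gamma|\le q$. Put $W(x)=(x-U_j)^\gamma/\gamma!$ and $g=n\psi_j$.

Multiply (4) by $W(U_i)$ and sum over $i$. In the corrections, use $\sum_iW(U_i)\psi_i=W$ on the support of $g$. To the first term, apply (13) with $f=W\partial^\beta g$ and then Leibniz's rule. The corrections cancel exactly the Leibniz terms with $a\le m$. What remains is

$$b_j^\gamma=\int W\partial^\beta g+\int\Xi_{-1}W\partial^\beta g+\sum_{m,l}\ \sum_{a=m+1}^{\min(|\gamma|,\nu_m)}\binom{\nu_m}a\int\Xi_{m,l}\;\partial_l^aW\;\partial_l^{\nu_m-a}\partial^\beta g . \tag{15}$$

The first integral is $b_*^\gamma\int g=b_*^\gamma\{1+o_p(1)\}$. The band $m=q$ does not occur in (15), so every $\Xi$ that occurs is a trigonometric polynomial.

In the other integrals, move all derivatives off $g$ by parts. With the convention $\nu_{-1}=0$, this gives a bounded number of constant multiples of

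$$\int g\;\partial^\tau\Xi\;\partial^{\tau'}W,\qquad\mu:=|\tau'|\in[m+1,|\gamma|],\qquad|\tau|=\nu_m+q-\mu,$$

where $\Xi$ belongs to band $m\in\{-1,\dots,q-1\}$. Each such integral is at most $C\rho^{|\gamma|-\mu}[\partial^\tau\Xi]_j$ in absolute value. Since $L_{m+1}\ge L_\mu$,

$$\mathbf E\|\partial^\tau\Xi\|_2^2\le\frac Cn\sum_{0<\|\omega\|<1/L_{m+1}}\|\omega\|^{2(q-\mu)}\le\frac{C}{nL_\mu^{d+2(q-\mu)}} .$$

By (12), its contribution to $\mathcal D_+$ is $O_p\{(\rho/h)^{2(|\gamma|-\mu)}\mathcal E_\mu\}$, where we set $\mathcal E_q=1/k$. Thus $\mathcal D_+=o_p(1)+O_p(\mathcal E)$, and Proposition 1 completes the proof. ■

## Appendix E. Proof of Theorem 4

**Part (a).** Choose $S\ge c\rho^{-d}$ disjoint cubes of half-side $5\rho$ in $J_{-\delta}$, with centers $u_s$. Call $\{\|x-u_s\|\le\rho\}$ the $s$th core, and let $n_s$ be the number of design points in it. Put

$$g_s(x)=\frac{(x-u_s)^\beta}{\beta!}\,1\{\|x-u_s\|\le3\rho\},\qquad X_s=\sum_jb_j^0g_s(U_j)=\sum_i\sum_ja_{ij}g_s(U_j).$$

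The inner sum over $j$ behaves as follows:

- If $\|U_i-u_s\|\le2\rho$, it equals one, by exactness.
- If $\|U_i-u_s\|>4\rho$, it equals zero.
- Otherwise, by locality, it depends only on design points outside all the cores.

Hence, with probability tending to one, $X_s=n_s+X_s'$ for all $s$, where $X_s'$ is a function of the points outside the cores.

Condition on those points. The remaining $n'$ points are i.i.d. uniform on the union of the cores, and $n'/S\ge k$ with probability tending to one. Each $n_s$ is binomial with parameters $n'$ and $1/S$. Conditionally,

$$\mathbf E|n_s+X_s'|\ge\tfrac12\mathbf E|n_s-\mathbf En_s|\ge c\sqrt k .$$

Moving one point changes $\sum_s|n_s+X_s'|$ by at most two, so its conditional variance is at most $Cn$. Its conditional mean is at least $cn/\sqrt k$, which is much larger than $\sqrt n$. So, with probability tending to one,

$$ck^{-1/2}\le\frac1n\sum_s|X_s|\le C(\rho/h)^q\,\mathcal D_-^{1/2}.$$

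Now apply Proposition 1.

**Part (b).** Locality is clear. Exactness and stability follow from the properties of $\psi_j$ in Appendix D.

With $W$ and $g$ as there, $b_j^\gamma=n^{-1}\sum_if(U_i)$ for $f=W\partial^\beta g$. We have $|\partial^\tau f|\le C\rho^{|\gamma|-q-d-|\tau|}$ and $\int f=b_*^\gamma\{1+o_p(1)\}$.

Let $\xi=\sum_{0<\|\omega\|<1/\rho}\hat\xi_\omega e^{2\pi\mathrm i\,\omega\cdot x}$. Apply (13) with all bands below $1/\rho$ left unintegrated. This gives

$$\Big|b_j^\gamma-\int f\Big|\le C\rho^{|\gamma|-q}\Big([\xi]_j+\rho^{-\nu_q}\sum_l[\Xi_{q,l}]_j\Big).$$

By Parseval's identity, $\mathbf E\|\xi\|_2^2\le C/k$ and $\mathbf E\|\Xi_{q,l}\|_2^2\le C\rho^{2\nu_q}/k$. By (12), $\mathcal D_+=o_p(1)+O_p(\mathcal E_{\rm loc})$, and Proposition 1 applies. ■

## Appendix F. Proofs of the corollaries

**Corollary 2.** Put $t=q-m$ and $\nu=\nu_m=P+1-t$. If $2\nu\le d$, then $\mathcal E_m\le1/n$. Otherwise, substituting $L_m$ gives

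$$\mathcal E_m=\max\Big\{\frac{h^{2t}}n,\ \Big(\frac{N^{\theta_t}}k\Big)^{\frac{2\nu(2t+d)}{d(2\nu-d)}}\Big\},\qquad\theta_t=\frac{2t}{2t+d}\Big(1-\frac d{2\nu}\Big).$$

So $\mathcal E\to0$ exactly when $k/N^\theta\to\infty$, and $\mathcal E$ is bounded exactly when $N^\theta=O(k)$. Likewise $\mathcal E_{\rm loc}=(N^{\theta_{\rm loc}}/k)^{1+2q/d}$. Theorems 2–4 give the existence statements.

Each $\theta_t$ is smaller than $\theta_{\rm loc}$. The largest value of $\nu$ is $P$, so $\theta=0$ exactly when $d\ge2P$.

For $d=1$,

$$1-\theta_t=\frac{2(P+1)}{2\nu(2P+3-2\nu)}.$$

Over the integers, the denominator is largest at $\nu=\lceil(P+1)/2\rceil$, where it equals $(P+1)(P+2)$. This $\nu$ lies in the admissible range $[P+1-q,P]$ exactly when $P\le2q$. Otherwise the maximum is at $\nu=P+1-q$.

**Corollaries 1 and 3.** Let $r\in C^s$ with $q<s\le P+1$, and consider a stable scheme of degree $P$. By Taylor's theorem, the conditional bias of $\hat Y_i$ is at most $C\rho^s\sum_j|a_{ij}|$. By (5), its mean square over $i$ is $O_p(\rho^{2(s-q)})$.

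For any numbers $y_i$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\int_J\Big\{\frac1N\sum_iK_u(t_i)y_i\Big\}^2du\le\frac Cn\sum_{i\in I}y_i^2 .$$

So, up to $O_p(\rho^{s-q})$ in $L^2(J)$, the bias of $\hat r^{(\beta)}$ is that of the local polynomial smoother applied to the exact values $\partial^\beta r(U_i)$.

In Corollary 3 this bias is $O_p(h^{s-q})$, since the smoother reproduces polynomials of degree $s-q-1$. Both claims then follow from (2) and Corollary 2.

In Corollary 1, take $P=1$ and $s=2$. The squared error term is $O_p(1/n)=o_p\{1/(nh^3)\}$. By Taylor's theorem and the uniform convergence of $K_u$, the smoother's bias is

$$h^{p+1}r^{(p+2)}(u)\,\frac{\int t^{p+1}K^*(t)\,dt}{(p+1)!}+o_p(h^{p+1}),$$

uniformly on $J$. Finally, $nh/k^2\to0$ and $k/(nh)\to0$, so $\mathcal R_n\to1$ by Theorem 1. ■
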